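# The centered LP-Newton method: submodular line search and minimization with $O(m^2\log m)$ evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige et al. and Kitahara, Mizuno and Shi solve a linear program by finding the last point of a line in a zonotope or a convex cone. Every iteration of their LP-Newton methods needs an exact projection.

In this paper, we give a variant that needs only linear optimization. It applies to the sum of a polytope and a cone in $\mathbb R^m$ whose edge directions and generators are among $n$ given integer vectors with subdeterminants at most $\Delta$. For arbitrary real vertices and an arbitrary real line, it finds the last point exactly with $O(m\log(mn\Delta))$ linear optimizations. For a submodular function on $m$ elements, we obtain deterministic strongly polynomial algorithms with $O(m^2\log m)$ evaluations for line search, minimization and the minimum-norm base. On base polytopes, the number of oracle calls is optimal up to a factor $O(\log m)$ among deterministic algorithms, even if projections are allowed.

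**Keywords:** LP-Newton method, Submodular function, Line search, Strongly polynomial algorithm, Oracle complexity

## 1 Introduction

The LP-Newton method of Fujishige et al. [9] finds an end point of the intersection of a line and a zonotope. Kitahara, Mizuno and Shi [17] carry it over to a convex cone and bound the number of projections by the number of faces. Both papers aim at an exact algorithm whose work is polynomial and independent of the size of the numbers. Later variants have weakly polynomial iteration bounds [18, 20]. However, Wolfe's algorithm, the usual tool for the projection, can itself take exponential time [6, 7].

A strongly polynomial algorithm for explicitly given linear programs has recently been announced (see [24]). We do not use it. We study the line problem when the polyhedron is given by an oracle.

The main example is the polyhedron of a submodular function on $m$ elements. Goemans, Gupta and Jaillet [10] show that the discrete Newton method solves its line problem with $O(m^2)$ submodular function minimizations; see also [4]. Gupta and Zhu [12] give a weakly polynomial algorithm. For a single minimization, the best bounds we know on the number of evaluations are the following.

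- Lee, Sidford and Wong [19] need $O(m^3\log^2 m)$ in strongly polynomial time, and $O(m^2\log(mM))$ for integer values bounded by $M$.
- Jiang [13] needs $O(m^3\log\log m/\log m)$ in strongly polynomial time, and $O(m^2\log m)$ in exponential time.
- Jiang, Lee, Song and Zhang [14] need $O(m^3\log m)$, with $O(m^4\log m)$ further operations.

In this paper, we develop the centered LP-Newton method, or LPC-Newton method. If the edge directions are among $n$ given integer vectors with subdeterminants at most $\Delta$, it solves the line problem with $O(m\log(mn\Delta))$ linear optimizations (Theorem 1). For a submodular function, the whole line search then takes $O(m^2\log m)$ evaluations in strongly polynomial time. So do minimization and exact projection onto the base polytope (Theorem 2). We also prove that a deterministic algorithm needs $\Omega(m)$ oracle calls on base polytopes, even if it may project arbitrary points (Theorem 3).

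The method searches for a normal vector by the inscribed ellipsoid method [22, 15]. It passes to a subspace when integrality permits, as in [11, 13]. Polynomial algorithms of this kind [13], and the related algorithm of [5], make a roughly quadratic number of oracle calls. Our saving comes from keeping every query away from the hyperplanes orthogonal to the edges. Every cut then preserves a cube of fixed size around the unknown normal vector. Hence one volume estimate covers the entire run, and no lattice reduction is needed.

## 2 Line, polyhedron, and ellipsoid

### 2.1 Line problem and LP-Newton methods

Given a polyhedron $P\subset\mathbb R^m$, vectors $b,d\in\mathbb R^m$ and a number $\gamma_0$, the *line problem* is

$$
\begin{array}{ll}\max & \gamma,\\ \text{subject to} & b+\gamma d\in P,\quad \gamma\le\gamma_0 .\end{array}\tag{1}
$$

We denote its optimal value by $\gamma^*$. Consider the linear programs

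$$
\max\{c^Tx\mid Ax=b',\ l\le x\le u\},\tag{2}
$$

$$
\max\{c^Tx\mid Ax=b',\ x\ge 0\},\tag{3}
$$

where $A$ has $m-1$ rows and $n$ columns and $l\le u$. Let $\bar A$ be $A$ with the row $c^T$ appended, and put $b=(b',0)$ and $d=e_m$. For large $\gamma_0$, problem (2) is the line problem for the zonotope $\bar Z=\{\bar Ax\mid l\le x\le u\}$. Problem (3), if it is not unbounded, is the line problem for the cone $\bar K=\{\bar Ax\mid x\ge0\}$. Following [17], we call the algorithms for these two cases LPB-Newton method and LPS-Newton method.

Let $h(y)=\sup\{y^Tz\mid z\in P\}$. We say that $y$ *separates* a point $q$ if $y^Tq>h(y)$. Both methods project the current point $q=b+\gamma d$ onto $P$ and obtain a point $z$. They take $y=q-z$ and lower $\gamma$ until $y^T(b+\gamma d)=h(y)$. We keep this update and change the choice of $y$.

### 2.2 Polyhedron and edge directions

Let $m,n\ge2$. We are given $a_1,\dots,a_n\in\mathbb Z^m$, a set $J\subset\{1,\dots,n\}$ and a positive integer $\Delta$ with the following properties.

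**(A1)** $P=P_0+\operatorname{cone}\{a_j\mid j\in J\}$, where $P_0$ is a nonempty polytope and every edge of $P_0$ is parallel to some $a_j$.

**(A2)** Every square submatrix of $(a_1,\dots,a_n)$ has determinant at most $\Delta$ in absolute value.

The polytope $P_0$ is given by an *oracle*, which receives $y$ and returns any maximizer of $y^Tz$ over $P_0$. Its vertices may be arbitrary real vectors.

We say that $y'$ *conforms* to $y$ if $(a_j^Ty')(a_j^Ty)>0$ whenever $a_j^Ty'\ne0$. The next two lemmas are standard facts about edge directions; compare [21].

**Lemma 1** *If $y'$ conforms to $y$, then every maximizer of $y$ over $P$ also maximizes $y'$.*

**Proof:** Suppose that $y$ has a maximizer. Then $a_j^Ty\le0$ for $j\in J$, and hence $a_j^Ty'\le0$ for $j\in J$. A vertex of $P_0$ is optimal if and only if no edge leaving it improves the objective. An edge that improves $y'$ also improves $y$. So every $y$-optimal vertex of $P_0$ is $y'$-optimal.

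A maximizer of $y$ over $P$ is a convex combination of such vertices, plus a nonnegative combination of vectors $a_j$ with $j\in J$ and $a_j^Ty=0$. These vectors also satisfy $a_j^Ty'=0$. ■

**Lemma 2** *Every $q\notin P$ is separated by an integer vector $y^*$ with $\|y^*\|_\infty\le\Delta$.*

**Proof:** Let $y$ separate $q$, and let $v$ maximize $y$ over $P$. Fix a closed orthant containing $y$. The vectors in this orthant that conform to $y$ form a pointed polyhedral cone. Each of its extreme rays is orthogonal to $m-1$ linearly independent vectors among $a_1,\dots,a_n,e_1,\dots,e_m$. By Cramer's rule and (A2), the ray has an integer generator with entries at most $\Delta$ in absolute value.

Since $y^T(q-v)>0$, one of these generators $y^*$ satisfies $y^{*T}(q-v)>0$. By Lemma 1, $h(y^*)=y^{*T}v$. ■

A projection can do the work of the oracle.

**Lemma 3** *If a number $R$ with $\|z\|\le R$ for all $z\in P_0$ is given, then an oracle call can be answered by one projection onto $P_0$.*

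**Proof:** Given $y$, choose $t>0$ such that $t|a_j^Ty|>R\|a_j\|_1$ whenever $a_j^Ty\neq0$. The projection $z$ of $ty$ maximizes $ty-z$ over $P_0$, and $y$ conforms to $ty-z$. Apply Lemma 1 with $J=\emptyset$. ■

### 2.3 Ellipsoid and query point

Let $U$ be the Euclidean unit ball, and normalize volume so that $\operatorname{vol}U=1$. For a convex body $Y$, let $\omega(Y)$ be the largest volume of an ellipsoid in $Y$. Part (i) below is a weak form of the inequality of [22, 15], and its proof follows Khachiyan's idea. Part (ii) is an approximate form of John's theorem.

**Lemma 4**

*(i) If $E_1,E_2\subset Y$ are ellipsoids and the center of $E_1$ is not interior to $E_2$, then $\operatorname{vol}E_1\cdot\operatorname{vol}E_2\le\frac89\,\omega(Y)^2$.*

*(ii) If an ellipsoid $o+MU\subset Y$ has volume at least $0.99\,\omega(Y)$, then $Y\subset o+6mMU$.*

**Proof:** Both statements are invariant under affine maps.

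(i) By simultaneous diagonalization, we may assume $E_1=-p+DU$ and $E_2=p+D^{-1}U$ with a positive diagonal matrix $D$. The product of the volumes is then 1, and the assumption says $\|2Dp\|\ge1$. The support function $H$ of $Y$ satisfies

$$
H(u)+p^Tu\ge\|Du\|,\qquad H(u)-p^Tu\ge\|D^{-1}u\|.
$$

Adding these inequalities gives $H(u)\ge\frac12\|(D+D^{-1})u\|$. Multiplying them gives $H(u)^2\ge\|u\|^2+(p^Tu)^2$. So $Y$ contains ellipsoids of volumes

$$
\prod_i\frac{D_{ii}+D_{ii}^{-1}}2\qquad\text{and}\qquad\sqrt{1+\|p\|^2}.
$$

If some $D_{ii}\ge\sqrt2$, the first volume is at least $\sqrt{9/8}$. Otherwise $\|p\|^2\ge1/8$, and the second is at least $\sqrt{9/8}$.

(ii) Assume $o=0$ and $M=I$, and let $z\in Y$. Then $Y$ contains $(1-1/m)U+[0,z/m]$. This set contains an ellipsoid with one semiaxis $\|z\|/(2m)$ and $m-1$ semiaxes $1-1/m$. Its volume is at least $\|z\|/(2em)$ and at most $1/0.99$. Hence $\|z\|\le6m$. ■

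Let $Y$ be a full-dimensional polytope given by rational inequalities. Then rational $o$ and $M$ as in (ii) can be computed in deterministic polynomial time by convex programming [16, 11]. We move this center slightly, using a constructive form of Bang's argument for the plank problem [1].

**Lemma 5** *Given such a polytope $Y$ and rational vectors $g_1,\dots,g_n$, one can compute in polynomial time a rational point $x\in Y$ with the following properties.*

*(i) If $Y'\subset Y$ is a convex body and $x$ is not interior to $Y'$, then $\omega(Y')\le0.94\,\omega(Y)$.*

*(ii) For all $y\in Y$ and all $j$, we have $|g_j^Ty|\le800m^2n\,|g_j^Tx|$.*

**Proof:** Compute $o$ and $M$, and put $\eta=1/(25m)$. Discard the vectors $g_j$ that are zero. Scale the others by powers of two so that $p_j=M^Tg_j$ satisfies $\frac12\le\|p_j\|\le1$. Neither operation affects (ii).

For signs $s_j\in\{-1,1\}$, put

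$$
\xi=\sum_js_jp_j,\qquad x=o+\frac\eta nM\xi,\qquad \mu_j=\frac n\eta\,g_j^To .
$$

Then $\|\xi\|\le n$ and $g_j^Tx=\frac\eta n(\mu_j+p_j^T\xi)$.

Start with any signs. While some $j$ satisfies $|\mu_j+p_j^T\xi|<\|p_j\|/4$, reverse $s_j$. A reversal increases $\|\xi\|^2+2\sum_ks_k\mu_k$ by

$$
4\|p_j\|^2-4s_j(\mu_j+p_j^T\xi)\ \ge\ 4\|p_j\|^2-\|p_j\|\ \ge\ \tfrac12 .
$$

Only indices with $|\mu_j|\le n+1$ are ever reversed, so the total increase is $O(n^2)$. Thus after $O(n^2)$ reversals we have

$$
|g_j^Tx|\ge\frac{\|p_j\|}{100mn}\quad\text{for all }j.\tag{4}
$$

The ellipsoid $x+(1-\eta)MU$ lies in $Y$ and has volume at least $0.96\cdot0.99\,\omega(Y)\ge0.95\,\omega(Y)$. Apply Lemma 4(i) to this ellipsoid and the largest ellipsoid in $Y'$. Since $8/(9\cdot0.95)<0.94$, we obtain (i).

By Lemma 4(ii), every $y\in Y$ lies in $x+7mMU$. Hence $|g_j^Ty|\le|g_j^Tx|+7m\|p_j\|$, and (4) gives (ii). ■

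## 3 LPC-Newton method

### 3.1 A description of the algorithm

The algorithm keeps an upper bound $\gamma$ for (1), a polytope $Y$ and a linear subspace $F$. The sets $Y$ and $F$ enclose the integer vectors that might still lower $\gamma$. The polytope $Y$ stays in $\mathbb R^m$ when $F$ becomes smaller, and it is never enlarged. We use the constants

$$
\delta=\frac1{1000m^2n},\qquad \varepsilon=\frac{\delta}{m\Delta},\qquad \tau=\frac{\varepsilon}{4m\Delta}.
$$

**Procedure Search$(b,d,\gamma_0)$**

**Step 1:** Set $\gamma=\gamma_0$, $F=\mathbb R^m$ and $Y=[-\Delta-1,\Delta+1]^m$.

**Step 2:** **(C1)** If $Y$ contains no translate of $[-\tau,\tau]^m$, return $\gamma$.

**Step 3:** Let $\Pi$ be the orthogonal projection matrix onto $F$, and put $g_j=\Pi a_j$. Compute $x$ by Lemma 5. If some $g_j\ne0$ satisfies $|g_j^Tx|\le\delta$, replace $F$ by $\{y\in F\mid a_j^Ty=0\}$ and repeat Step 3.

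**Step 4:** If $g_j^Tx>0$ for some $j\in J$, set $w=g_j$ and go to Step 6.

**Step 5:** Call the oracle with $\Pi x$, and let $v$ be its answer. Consider the following $2m$ inequalities in $\gamma'$:

$$
y^T(b+\gamma'd)\le y^Tv\qquad\text{for } y=\Pi(x\pm\varepsilon e_i),\ i=1,\dots,m.\tag{5}
$$

**(C2)** If no $\gamma'\le\gamma$ satisfies (5), return "infeasible".

Otherwise replace $\gamma$ by the largest such $\gamma'$. If $\gamma$ has decreased, record a vector $y$ of (5) with $d^Ty>0$ whose inequality is tight. Set $w=\Pi(v-b-\gamma d)$.

**(C3)** If $w=0$, return $\gamma$.

**Step 6:** Round each entry of $w/\|w\|_\infty$ toward zero to a multiple of $\tau$, and call the result $\tilde w$. Replace $Y$ by $\{y\in Y\mid\tilde w^Ty\le\varepsilon/2\}$ and go to Step 2.

The method runs this procedure twice. The second run is a membership test.

**LPC-Newton method**

**Input:** $a_1,\dots,a_n$, $J$, $\Delta$, the oracle, $b$, $d$ and $\gamma_0$.

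**Output:** the optimal value of (1), or the decision that (1) is infeasible.

**Step 1:** Run Search$(b,d,\gamma_0)$. If it returns "infeasible", declare (1) infeasible and stop. Otherwise let $\bar\gamma$ be the returned value.

**Step 2:** Run Search$(b+\bar\gamma d,0,0)$. If it returns "infeasible", declare (1) infeasible. Otherwise output $\bar\gamma$, together with the last vector recorded in the first run, if there is one.

### 3.2 Proof of the iteration bound

We first show that the update is valid and that the query point is cut off with a margin.

**Lemma 6** *Every vector $y$ in (5) satisfies $h(y)=y^Tv$. Hence $\gamma$ is always an upper bound on the feasible values of (1), and the answer in (C2) is correct. Moreover, whenever Step 6 is reached, we have $w\ne0$ and*

$$
w^Tx\ge\varepsilon\|w\|_\infty.\tag{6}
$$

**Proof:** After Step 3, each $j$ satisfies either $g_j=0$ or

$$
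|g_j^Tx|>\delta\ge\varepsilon\|g_j\|_\infty ,\tag{7}
$$

because $\|g_j\|\le\|a_j\|\le m\Delta$. If $w$ is chosen in Step 4, then (6) follows from (7).

Suppose that Step 5 is reached. Then $a_j^T\Pi x=g_j^Tx\le0$ for $j\in J$, so $v$ maximizes $\Pi x$ over $P$. We have

$$
a_j^T\Pi(x\pm\varepsilon e_i)=g_j^Tx\pm\varepsilon(g_j)_i .
$$

By (7), every $y$ in (5) therefore conforms to $\Pi x$, and Lemma 1 gives $h(y)=y^Tv$.

For the updated $\gamma$, the inequalities (5) say that $w^T(x\pm\varepsilon e_i)\ge0$ for all $i$. This is (6). The case $w=0$ is removed by (C3). ■

**Lemma 7** *Procedure Search executes each of its steps $O(m\log(mn\Delta))$ times.*

**Proof:** Every repetition of Step 3 lowers the dimension of $F$, so there are at most $m$ repetitions in total.

In Step 6 we have $\|x\|_1\le2m\Delta$. Thus (6) gives $\tilde w^Tx\ge\varepsilon-2m\Delta\tau=\varepsilon/2$, and $x$ is not interior to the new polytope. If the procedure passes Step 2 after $k$ cuts, Lemma 5(i) yields

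$$
\tau^m\le\omega(Y)\le0.94^k(\Delta+1)^m .
$$

Hence $k\le17m\ln((\Delta+1)/\tau)=O(m\log(mn\Delta))$. ■

The next lemma is the reason why this fixed precision gives an exact answer for all real data.

**Lemma 8** *Suppose that Search$(b,d,\gamma_0)$ returns a number $\bar\gamma$. Then no integer vector $y^*$ with $\|y^*\|_\infty\le\Delta$ and $d^Ty^*\ge0$ separates $b+\bar\gamma d$.*

**Proof:** Assume that such a $y^*$ exists. Every value of $\gamma$ in the run is at least $\bar\gamma$. Since $d^Ty^*\ge0$, we have

$$
y^{*T}(b+\gamma d)>h(y^*)\tag{8}
$$

throughout the run. We show by induction that

$$
y^*\in F\qquad\text{and}\qquad y^*+[-\tau,\tau]^m\subset Y.\tag{9}
$$

This holds in Step 1.

Suppose that Step 3 changes $F$ using the index $j$. Since $\Pi y^*=y^*$ and $y^*\in Y$, Lemma 5(ii) gives

$$
|a_j^Ty^*|=|g_j^Ty^*|\le800m^2n\,\delta<1 .
$$

The number $a_j^Ty^*$ is an integer, so it is zero. Thus $y^*$ stays in $F$.

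If $w$ is chosen in Step 4, then $w^Ty^*=a_j^Ty^*\le0$, because $j\in J$ and $h(y^*)$ is finite. If $w$ is chosen in Step 5, then $v\in P$ and (8) give

$$
w^Ty^*=y^{*T}(v-b-\gamma d)<0.\tag{10}
$$

In both cases, every $u\in[-\tau,\tau]^m$ satisfies

$$
\tilde w^T(y^*+u)\le m\Delta\tau+m\tau\le\varepsilon/2 .
$$

So Step 6 preserves (9), and the induction is complete.

Now (9) excludes (C1), and (10) excludes (C3). Therefore the procedure cannot return a number, a contradiction. ■

**Theorem 1** *Assume (A1) and (A2), and let $b$, $d$, $\gamma_0$ be arbitrary real data.*

*(i) LPC-Newton method computes $\gamma^*$ or correctly declares (1) infeasible. If $\gamma^*<\gamma_0$, it also returns a vector $y$ with $d^Ty>0$ and $y^T(b+\gamma^*d)=h(y)$.*

*(ii) It makes $O(m\log(mn\Delta))$ oracle calls. If a ball containing $P_0$ is given, the same number of projections onto $P_0$ can be used instead.*

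*(iii) The number of other arithmetic operations and comparisons is polynomial in $m$, $n$ and $\log\Delta$. For rational data, all numbers have size polynomial in the sizes of the input and of the oracle answers.*

**Proof:** (i) If the first run returns "infeasible", this is correct by Lemma 6. Otherwise every feasible value is at most $\bar\gamma$. Put $q=b+\bar\gamma d$.

Suppose that the second run returns a number. Lemma 8 with direction $0$, together with Lemma 2, shows that $q\in P$. Hence $\gamma^*=\bar\gamma$. If $\bar\gamma<\gamma_0$, the last recorded vector has the stated properties by Lemma 6.

Suppose that the second run returns "infeasible". Then $q\notin P$ by Lemma 6. Let $y^*$ separate $q$ as in Lemma 2. Lemma 8 for the first run forces $d^Ty^*<0$. So $y^*$ separates $b+\gamma d$ for every $\gamma\le\bar\gamma$, and (1) is infeasible.

(ii) This follows from Lemmas 7 and 3.

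(iii) The polytope $Y$ has $O(m\log(mn\Delta))$ inequalities, whose coefficients have $O(\log(mn\Delta))$ bits. The matrix $\Pi$ is determined by at most $m$ of the vectors $a_j$. So Steps 2 to 4 are polynomial-time computations on rational inputs of size polynomial in $m$, $n$ and $\log\Delta$. In particular, (C1) is a linear feasibility problem of this size.

The remaining data enter only through $v$, $\gamma$ and $w$. The value $\gamma$ is always $\gamma_0$ or a single quotient $y^T(v-b)/y^Td$ from (5), so sizes do not accumulate. The rounding in Step 6 takes $O(m\log(1/\tau))$ comparisons by binary search. ■

### 3.3 Linear programs and submodular functions

We begin with the two problems treated in [9, 17].

**Corollary 1** *Let $\bar A$ be an integer matrix whose subdeterminants are at most $\Delta$ in absolute value, and let $b'$, $l$, $u$ be real. In $O(m\log(mn\Delta))$ iterations, LPC-Newton method finds the optimal value and an optimal dual solution of (2), or decides that (2) is infeasible. The same holds for (3) if a number $\gamma_0$ larger than every feasible objective value is given. No projection onto $\bar Z$ or $\bar K$ is needed.*

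**Proof:** Let the $a_j$ be the columns of $\bar A$. For (2), take $P_0=\bar Z$, $J=\emptyset$ and $\gamma_0=1+\max\{c^Tx\mid l\le x\le u\}$. The oracle sets $x_j=u_j$ or $x_j=l_j$ according to the sign of $a_j^Ty$. For (3), take $P_0=\{0\}$ and $J=\{1,\dots,n\}$.

Scale the returned vector to $y=(-\pi,1)$. Theorem 1(i) gives $\gamma^*=\pi^Tb'+\max_x(c-A^T\pi)^Tx$, where $x$ ranges over the box or the orthant. Thus $\pi$ is dual optimal. ■

Polynomial solvability independent of $b'$, $l$ and $u$ is due to Tardos [23]. The point of Corollary 1 is the number of iterations.

Now let $V=\{1,\dots,m\}$, and let $f:2^V\to\mathbb R$ be submodular with $f(\emptyset)=0$. Write $z(S)=\sum_{i\in S}z_i$, and define

$$
P(f)=\{z\mid z(S)\le f(S)\text{ for all }S\subset V\},\qquad B(f)=\{z\in P(f)\mid z(V)=f(V)\}.
$$

We use the following standard facts [8].

**(F1)** The edges of $B(f)$ are parallel to vectors $e_i-e_j$, and $P(f)=B(f)+\operatorname{cone}\{-e_i\mid i\in V\}$.

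**(F2)** The greedy algorithm maximizes a linear function over $B(f)$ with $m$ evaluations of $f$. The maximum value $\hat f(x)$ for the objective $x$ depends only on the values of $f$ on the upper level sets of $x$. For $x\ge0$, it equals $\int_0^\infty f(\{i\mid x_i>t\})\,dt$.

**(F3)** The minimum-norm point $z^*$ of $B(f)$ satisfies $\min_S(f(S)-\lambda|S|)=\sum_i\min(z_i^*-\lambda,0)$ for every $\lambda\in\mathbb R$.

**(F4)** The face of $B(f)$ on which a chain of sets is tight is the product of the base polytopes of the corresponding minors of $f$.

**Theorem 2** *Let $f$ be a real-valued submodular function on $m$ elements, given by an evaluation oracle. Each of the following problems has a deterministic strongly polynomial algorithm that evaluates $f$ only $O(m^2\log m)$ times.*

*(i) Given $b\in P(f)$ and any $d\in\mathbb R^m$ with a positive entry, find $\max\{\gamma\mid b+\gamma d\in P(f)\}$ and a set $S$ with $d(S)>0$ that is tight at the optimum.*

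*(ii) Find a minimizer of $f$.*

*(iii) Find the exact Euclidean projection of a given point onto $B(f)$.*

**Proof:** (i) The vectors $e_i-e_j$ and $-e_i$ form a totally unimodular matrix. By (F1), Theorem 1 applies to $P(f)$ with $n=O(m^2)$ and $\Delta=1$. Choose $i$ with $d_i>0$ and put $\gamma_0=1+(f(\{i\})-b_i)/d_i$, which exceeds the optimal value. The method makes $O(m\log m)$ greedy computations.

The returned vector $y$ is nonnegative, since $h(y)$ is finite. So it is a positive combination of the indicator vectors of its level sets. By (F2), the equality $y^T(b+\gamma^*d)=\hat f(y)$ makes all these sets tight. One of them has $d(S)>0$, because $d^Ty>0$.

(ii) In $\mathbb R^{m+1}$, consider the line $\{(0,\gamma)\}$ and the polyhedron

$$
Q=(B(f)\times\{0\})+\operatorname{cone}\{(-e_i,0),\,(e_i,-1)\mid i\in V\}.
$$

The directions again form a totally unimodular matrix. The support function of $Q$ at $(x,1)$ is $\hat f(x)$ for $x\in X=[0,1]^m$, and is infinite for other $x$.

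For any $z\in B(f)$, the point $(0,\sum_i\min(z_i,0))$ lies in $Q$. Every $(0,\gamma)\in Q$ satisfies $\gamma\le\min_X\hat f\le f(V)/2$. Thus, with $\gamma_0=|f(V)|+1$, problem (1) is feasible and $\gamma^*<\gamma_0$.

Scale the vector returned by Theorem 1 to $(x,1)$. Then $x\in X$ and $\hat f(x)=\gamma^*$, so $x$ minimizes $\hat f$ over $X$. By (F2), every set $\{i\mid x_i>t\}$ with $0\le t<1$ minimizes $f$.

(iii) After subtracting a modular function, we must find the minimum-norm point $z^*$. This is trivial for $m\le1$. For $m\ge2$, add the two generators $\pm(2,\dots,2,-m)$ to $Q$. Expansion along the new column shows that (A2) holds with $\Delta=3m$. The argument of (ii) now applies to

$$
X=\{x\in[0,1]^m\mid x(V)=m/2\}.
$$

It gives a minimizer $x$ of $\hat f$ over this set with $O(m^2\log m)$ evaluations.

By linear programming duality, there is a $\lambda$ such that $x$ minimizes $\hat f(x)-\lambda x(V)$ over $[0,1]^m$. Hence the sets

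$$
S^-=\{i\mid x_i=1\},\qquad S^+=\{i\mid x_i>0\}
$$

minimize $f(S)-\lambda|S|$. For either of these sets $S$, we have

$$
f(S)-\lambda|S|\ \ge\ z^*(S)-\lambda|S|\ \ge\ \sum_i\min(z_i^*-\lambda,0),
$$

and equality holds throughout by (F3). So both sets are tight for $z^*$, and $z_i^*=\lambda$ on $S^+\setminus S^-$. If this difference is nonempty, then $\lambda=(f(S^+)-f(S^-))/|S^+\setminus S^-|$.

By (F4), the other entries of $z^*$ form the minimum-norm bases of the restriction to $S^-$ and of the contraction by $S^+$. Each has at most $m/2$ elements, and we compute them recursively. The number of evaluations satisfies $T(m)\le2T(\lfloor m/2\rfloor)+O(m^2\log m)$, so $T(m)=O(m^2\log m)$.

In all three cases, the entries of the oracle answers are differences of two function values. Theorem 1(iii) therefore gives strong polynomiality. ■

### 3.4 Proof of a lower bound

On base polytopes, Theorem 1 uses $O(m\log m)$ oracle calls. We show that projections cannot reduce this number by more than a logarithmic factor.

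A linear lower bound for minimization by greedy computations is given in [3]. The device of hiding one submodular function inside another comes from [2]. A further argument is needed here, because a single projection already minimizes a submodular function.

**Theorem 3** *Let $m\ge4$ be even. Suppose that a deterministic algorithm solves (1) for all base polytopes in $\mathbb R^m$. It is given a ball containing the polytope, and otherwise accesses the polytope only by projections and linear optimizations. Then it makes at least $m/2$ calls on some instance.*

**Proof:** By Lemma 3, it suffices to consider projections. Let $m=2\ell+2$, and split $V$ into pairs $\{i_k,j_k\}$ for $k=0,\dots,\ell$. Put $b=0$ and $\gamma_0=1$. Let $d_{i_0}=m$ and $d_{j_0}=-m$, and let $d_{i_k}=1$ and $d_{j_k}=-1$ for $k\ge1$.

An adversary will name the two elements of pair $k$ as $r_k$ and $s_k$, starting with $r_0=i_0$. Define

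$$
\mathcal M_k=\{S\mid r_t\in S,\ s_t\notin S\text{ for all }t\le k\},\qquad\mathcal M_{-1}=2^V.
$$

On the union of the pairs $k,\dots,\ell$, take the simple digraph that has all arcs leaving $s_k$ and all arcs entering $r_k$. For $S\in\mathcal M_{k-1}\setminus\mathcal M_k$, let $\varphi_k(S)$ be one plus twice the number of arcs leaving $S$. Put $\varphi_k(S)=0$ for all other $S$. A *$k$-perturbation* is a set function that vanishes outside $\mathcal M_k$ and is submodular on $\mathcal M_k$.

We use the following observation.

$(*)$ *If $\beta>0$ and $\psi$ is a $k$-perturbation with $|\psi|\le\beta/2$, then $\beta\varphi_k+\psi$ is submodular on $\mathcal M_{k-1}$.*

To see this, consider a second difference $g(S+i)+g(S+j)-g(S)-g(S+i+j)$ within $\mathcal M_{k-1}$. On this lattice, $\varphi_k$ equals one plus twice the cut function, minus the indicator of $\mathcal M_k$.

- If $\{i,j\}$ meets $\{r_k,s_k\}$, then an arc joins $i$ and $j$, so $\varphi_k$ contributes at least 1. At most two of the four sets lie in $\mathcal M_k$, so $\psi$ contributes at least $-\beta$.
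- Otherwise $\varphi_k$ contributes 0, and all four sets or none of them lie in $\mathcal M_k$.

This proves $(*)$.

After $k$ queries, the adversary holds a function $f_k$ and numbers $\lambda_k$ and $\theta_k>0$. Call $f$ *$k$-admissible* if $f-f_k$ is a $k$-perturbation of absolute value less than $\theta_k$. The adversary maintains two conditions.

(a) $f_k(S)=\lambda_kd(S)$ on $\mathcal M_k\cup\{\emptyset,V\}$, and $f_k(S)>\lambda_kd(S)$ for all other $S$.

(b) Every $k$-admissible function is submodular and agrees with the first $k$ answers.

Let $f_0$ be $\varphi_0$ with its values at $\emptyset$ and $V$ lowered to zero, and put $\lambda_0=0$ and $\theta_0=1/2$. Lowering these two values preserves submodularity, so (a) and (b) hold by $(*)$. The base polytopes of all $0$-admissible functions lie in one ball, which we give to the algorithm.

Let $q$ be the $k$-th query, where $1\le k\le\ell$. Choose $\lambda_k$ with $2\lambda_k\ne q_{i_k}-q_{j_k}$. Let $f^\circ$ equal $\lambda_kd$ on $\mathcal M_{k-1}$ and $f_{k-1}$ elsewhere. We take $\lambda_k$ so close to $\lambda_{k-1}$ that $f^\circ$ is $(k-1)$-admissible and the strict inequalities in (a) remain true with $\lambda_k$.

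Let $z$ be the projection of $q$ onto $B(f^\circ)$, and put $\rho=q-z$. After naming pair $k$, we set $f_k=f^\circ+\beta\varphi_k$ with a small $\beta>0$. We answer with the projection $z'$ of $q$ onto $B(f_k)$. The greedy vertices depend continuously on the function, so $z'\to z$ as $\beta\to0$. The naming depends on two cases.

*Case 1: $\rho_{i_k}\ne\rho_{j_k}$.* Name the pair so that $\rho_{s_k}>\rho_{r_k}$. For small $\beta$, the vector $q-z'$ lies in the open halfspace $\{y\mid y_{s_k}>y_{r_k}\}$. No upper level set of a vector in this halfspace belongs to $\mathcal M_k$. By (F2), a $k$-perturbation therefore does not change the support function there. A point $z'$ is the projection of $q$ if and only if it is a subgradient of the support function at $q-z'$. This condition is local, so the answer is unchanged.

*Case 2: $\rho_{i_k}=\rho_{j_k}$.* By the choice of $\lambda_k$, the vector $\sigma=\lambda_kd-z$ takes different values on the pair. Name the pair so that $\sigma_{r_k}>\sigma_{s_k}$. For $S\in\mathcal M_k$, the set $S'=S-r_k+s_k$ lies in $\mathcal M_{k-1}$, and

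$$
f^\circ(S)-z(S)=\sigma(S)>\sigma(S')=f^\circ(S')-z(S')\ge0 .
$$

For small $\beta$, no set in $\mathcal M_k$ is therefore tight at $z'$. A small $k$-perturbation does not change the polytope near $z'$, so the answer is again unchanged.

In either case, choose $\beta$ and then $\theta_k\le\beta/2$ small enough. By $(*)$, every $k$-admissible function is $(k-1)$-admissible. Thus (a) and (b) hold for $k$.

After $\ell$ queries, $\mathcal M_\ell$ consists of a single set $S^*$, and $d(S^*)\ge m-\ell>1$. For every $\lambda$ near $\lambda_\ell$, changing $f_\ell(S^*)$ to $\lambda d(S^*)$ gives an $\ell$-admissible function. This function is also $0$-admissible, so $\lambda<\gamma_0$. By (a), its line problem has optimal value $\lambda$. Hence $\ell=m/2-1$ queries do not determine the optimal value. ■

### 3.5 A comparison of the three algorithms

- **Formulation:** LPB- and LPS-Newton methods accept any real matrix. LPC-Newton method needs a list of integer edge directions. Under this condition it covers zonotopes, cones and submodular polyhedra.

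- **Choice of the hyperplane:** The earlier methods take it from an exact projection of a point of the line. LPC-Newton method takes it from a center of $Y$ and needs at most one linear optimization per iteration.

- **Number of iterations:** The bound in [17] is the number of faces. The bound here is $O(m\log(mn\Delta))$. It concerns the new method and does not apply to the two earlier ones.

- **Output:** The earlier methods return a primal solution of the linear program. Within the stated bound, LPC-Newton method returns the optimal value and a dual solution.

## 4 Conclusion

We have shown that the line problem can be solved exactly with $O(m\log(mn\Delta))$ linear optimizations when the edge directions are among $n$ given integer vectors with subdeterminants at most $\Delta$. For submodular functions, this gives strongly polynomial algorithms with $O(m^2\log m)$ evaluations for line search, minimization and projection.

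Three questions remain. We have not optimized the polynomial amount of work outside the oracle, and it is larger than in [19, 14]; a faster cutting plane method may reduce it. A factor $\log m$ separates Theorems 1 and 3 on base polytopes. Finally, we do not know whether a primal solution can be found within the same number of calls.
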